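# PLANAR HISTOGRAMS WITH CONVEX CELLS: THIN CELLS ARE NEEDED, AND SUFFICE, TO BEAT THE RATE $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a Lipschitz density on the unit square the Haar series histogram has $L_1$ error $O(n^{-1/4})$. We show that no histogram with convex cells of bounded aspect ratio has a better rate, even if the cells are chosen with knowledge of both the sample and the density. For this it suffices that the density be positive and continuously differentiable, with nonzero gradient, near one point. Without a bound on the aspect ratio, the best histogram has error $O(n^{-1/4-\varepsilon})$ for every Lipschitz density, where $\varepsilon>0$ is an absolute constant that we do not compute. Cells chosen from the sample alone attain the minimax rate on Hölder classes of order $1<s\le1+8\varepsilon$.

*Keywords:* Histogram, Haar series, data-dependent partition, mean integrated absolute error, aspect ratio, disjoint occurrence.

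## 1. Introduction

Engel (1990) proved that the Haar series estimator, a histogram on dyadic intervals, has mean $L_1$ error $O(n^{-1/3})$ for densities of bounded variation. He noted that further smoothness does not improve the rate of a histogram, and he pointed to two extensions: cells selected from the data, and multivariate densities. We consider both at once. In the plane the corresponding rate is $n^{-1/4}$. The usual reason why it cannot be improved is that small cells have noisy counts, but this presupposes cells fixed in advance. A rule that sees the sample may try to place its cuts so that every cell receives almost exactly its expected number of observations.

Whether this is possible depends on the shape of the cells. Our first main result (Theorem 2) says that convex cells of bounded aspect ratio cannot beat $n^{-1/4}$, whatever their number and sizes and however they are chosen. It applies to every density that is positive and $C^1$, with nonzero gradient, near some point. The second (Theorem 3) says that for every Lipschitz density a suitable binary tree of straight cuts gains a small power of $n$. For densities with a Hölder continuous gradient, a tree that gains a power of $n$ can be found from the sample alone (Theorem 4).

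The earlier lower bounds known to us concern partitions that are regular or independent of the sample; see Devroye and Györfi (1985), Kogure (1987) for the best fixed cells on the line, and Hang (2019) for randomly transformed grids. Lugosi and Nobel (1996) proved consistency for general data-dependent partitions. Recent work on trees still treats smoothness one as the limit for piecewise constant estimators (Xu, Ghosh and Tan, 2026, Remark 4.3). In local regression, bounded aspect ratio appears as a requirement for the optimal Lipschitz rate (Bettinger, Portier and Saumard, 2026). Here it is the obstacle to a faster rate.

The lower bound adapts the multiscale test function that Ajtai, Komlós and Tusnády (1984) used for random matchings. Our version has to follow a partition whose cells may have all sizes at once. The upper bound uses the rotating bisector of Payne and Weinberger (1960). Convex partitions that share out two measures fairly are well known (see Roldán-Pensado and Soberón, 2022), but their cells need not have small diameter. We obtain small diameters by cutting off corners, and we control the dependence between successive cuts by Reimer's inequality.

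Section 2 collects the probabilistic tools. Section 3 treats cells of bounded aspect ratio, and Section 4 compares them with unrestricted convex cells.

Let $X_1,\dots,X_n$ be drawn independently from a density $f$ on $\Omega=[0,1]^2$. For a finite partition $\mathcal P$ of $\Omega$ into convex Borel sets of positive area, the histogram is

$$\hat f_{n,\mathcal P}(x)=\frac{\#\{i\le n:X_i\in P\}}{n|P|},\qquad x\in P\in\mathcal P .$$

The *aspect ratio* of a cell $P$ is $(\operatorname{diam}P)^2/|P|$. A *tree partition* is obtained from $\Omega$ by repeatedly cutting one cell in two along a line with rational coefficients. We study

$$\Delta_n(f,A)=\inf_{\text{all aspect ratios}\,\le A}\|\hat f_{n,\mathcal P}-f\|_1,\qquad \Delta_n^*(f)=\inf_{\text{tree partitions}}\|\hat f_{n,\mathcal P}-f\|_1 .$$

Both infima are taken after the sample is drawn. Since the cells are polygons, they run over countably many finite-dimensional families and are universally measurable. The letters $c,C$ denote positive constants, absolute unless stated otherwise. For a square $Q$, the concentric square with three times its side is $3Q$.

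## 2. Poisson fluctuations on convex sets

Let $N$ be Poisson with mean $n$, independent of the sequence $X_1,X_2,\dots$. Then $X_1,\dots,X_N$ form a Poisson process $\Pi$ with intensity $nf$. Replacing the heights by $\Pi(P)/(n|P|)$ changes every histogram by $|N-n|/n$ in $L_1$, and

$$E|N-n|/n\le n^{-1/2}.\tag{1}$$

We therefore work with Poisson processes. We write $\lambda$ for the mean measure and $W=\Pi-\lambda$. Bernstein's inequality states that if $|g|\le\beta$ and $\int g^2d\lambda\le v$, then

$$\Pr\Big(\Big|\int g\,dW\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+\beta t}\Big).\tag{2}$$

**Lemma 1.** *Let $F$ be a parallelogram on which the intensity is at most $m/|F|$, where $m\ge1$. Let $K,K'$ range over the convex Borel subsets of $F$. For $q\ge1$ and $0<\alpha\le1$,*

$$E\sup_K|W(K)|^q\le C_q\,m^{q/2},\qquad E\sup_{|K\triangle K'|\le\alpha|F|}|W(K)-W(K')|\le C\big(\alpha^{1/4}\sqrt m+\alpha^{-1/2}\big).$$

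**Proof.** For $0<t\le1$, the convex subsets of $F$ are covered by $\exp(Ct^{-1/2})$ brackets of area $t|F|$ (van der Vaart and Wellner, 1996, Corollary 2.7.9). Take $n'$ independent points whose law equals $\lambda/n'$ on $F$. For their centered counts the second bound follows from the bracketing maximal inequality (ibid., Lemma 3.4.2). The first follows from the case $\alpha=1$ and the Hoffmann-Jørgensen moment inequality. As $n'\to\infty$, the points in $F$ converge in total variation to the Poisson process. $\square$

**Lemma 2.** *Let $P$ be a convex Borel set in an axis-parallel rectangle with sides at most $\rho$, and let $u$ be $C^2$ on that rectangle. With supremum norms over the rectangle,*

$$\Big|\int_Pu\,dW\Big|\le\big(\|u\|+2\rho\|\nabla u\|+\rho^2\|D^2u\|\big)\sup_{K\subset P\text{ convex}}|W(K)| .$$

**Proof.** Write $u(y)$ as its value at the lower left corner plus integrals of $\partial_1u$, $\partial_2u$ and $\partial_1\partial_2u$. This represents $u1_P$ as a signed mixture of indicators of the convex sets $P\cap\{y_1\ge s,\ y_2\ge t\}$. $\square$

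Consider finitely many independent Bernoulli variables. Two events *occur disjointly* at an outcome if there are two disjoint sets of variables whose values force the first and the second event, respectively. The next theorem was conjectured by van den Berg and Kesten (1985) and proved by Reimer (2000).

**Theorem 1.** *The probability that two events occur disjointly is at most the product of their probabilities.* $\square$

We use a functional form (compare Goldstein and Rinott, 2007). Let $(g_a)$ and $(h_b)$ be bounded families of nonnegative functions, each function depending on a specified set of the variables. Then

$$E\sup_{a,b\text{ with disjoint sets}}g_ah_b\le E\sup_ag_a\cdot E\sup_bh_b.\tag{3}$$

To see this, apply Theorem 1 to $\{\sup g_a>s\}$ and $\{\sup h_b>t\}$ and integrate over $s,t>0$.

## 3. Histograms with cells of bounded aspect ratio

The following lemma shows that small cells of bounded aspect ratio cannot all receive their expected counts.

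**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $A\ge2$, $L=\lceil C_1A^3\rceil$ and $k\ge4^L$. Let $Q_0$ be a unit square, and let the intensity lie between $k$ and $2k$ on $3Q_0$. Then with probability at least $1/2$,*

$$\sum_P|W(P)|\ge\sqrt k$$

*simultaneously for all finite coverings of $Q_0$ by disjoint convex cells that meet $Q_0$, have aspect ratio at most $A$, and have diameter at most $2^{-L-2}$.*

**Proof.** *Step 1: an event that does not depend on the covering.* Define $I\ge L$ by $4^I\le k<4^{I+1}$. We use the dyadic subsquares of $Q_0$ of levels $0,\dots,I$. Fix a smooth function $\psi$, supported in $[\frac14,\frac34]^2$ and positive at $(\frac12,\frac12)$. For a dyadic square $Q$ with side $\ell$ and lower left corner $y_Q$, put

$$\psi_Q(y)=\ell\,\psi\Big(\frac{y-y_Q}{\ell}\Big),\qquad \xi_Q=\frac1{\ell^2\sqrt k}\int\psi_Q\,dW,\qquad Z_Q=\frac1{\ell\sqrt k}\sup_{K\subset3Q\text{ convex}}|W(K)| .$$

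Lemmas 1 and 2 give $EZ_Q^q\le C_q$ and $|\xi_Q|\le CZ_Q$. For $x\in Q_0$, let $Q_i=Q_i(x)$ be the square of level $i$ containing $x$, and write $\xi_i=\xi_{Q_i}$. With maxima over $1\le j\le I+1$, define

$$Z(x)=\max_j j^{-1/12}Z_{Q_{j-1}},\qquad G(x)=\max_j j^{-7/12}\Big|\sum_{i<j}\xi_i\nabla\psi_{Q_i}(x)\Big|,$$

$$Y(x)=\max_j\Big(c_0j-\sum_{i<j}\xi_i^2\Big)^+,\qquad T=\sum_{i=0}^I2^{-i}\max_{Q\text{ of level }i}|\xi_Q| ,$$

where the absolute constant $c_0>0$ is chosen below.

Summing 24th moments over $j$ gives $EZ(x)^{24}\le C$. Fourth moments give $ET\le C\sum2^{-i}4^{i/4}\le C$. The sum in $G(x)$ equals $k^{-1/2}\int g\,dW$ for a function with $|g|\le C\sum_{i<j}2^i1_{Q_i}$. Here $\int|g|^2dy\le Cj$ and $|g|\le C\sqrt k$. By (2) the sum has 24th moment at most $Cj^{12}$, so $EG(x)^{24}\le C$.

To bound $Y$, condition on the points in the child $Q_{i+1}$ of $Q_i$. These determine $\xi_{i+1},\xi_{i+2},\dots$. Then $\xi_i$ is a constant plus the independent contribution $\zeta$ of $Q_i\setminus Q_{i+1}$, and $E\zeta=0$, $E\zeta^2\ge c$, $E\zeta^4\le C$. By the Paley–Zygmund inequality, $\xi_i^2\ge c$ with conditional probability at least $c$. Hence the conditional mean of $e^{-\xi_i^2}$ is at most $e^{-2c_0}$ for an absolute $c_0>0$. Applying this for $i=0,\dots,j-1$ gives

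$$E\exp\Big(c_0j-\sum_{i<j}\xi_i^2\Big)\le e^{-c_0j},$$

and so $EY(x)\le C$. By Markov's inequality, with probability at least $1/2$,

$$T+\int_{Q_0}(Z^6+G^6+Y)\,dx\le C.\tag{4}$$

From now on we assume (4) and fix a covering as in the statement.

*Step 2: the scales of the covering.* Call a dyadic square of side $\ell$ *fine* if every cell meeting it has diameter at most $\ell/8$. Let $j(x)$ be the number of levels $i\in\{0,\dots,I\}$ such that the cell containing $x$ has diameter at most $2^{-i}/8$. Then $j(x)\ge L$, and $Q_i(x)$ can be fine only if $i<j(x)$. Let $b(x)$ be the number of $i<j(x)$ for which $Q_i(x)$ is not fine. We claim that

$$\int_{Q_0}b^3\,dx\le CA^3.\tag{5}$$

Call a dyadic square of side $\ell$ a *boundary square* if it meets both $P$ and $\partial P$ for some cell $P$ of diameter greater than $\ell/8$. Every square counted by $b(x)$ is a boundary square.

Let $R$ be a dyadic square, let the cell $P$ meet $R$, and let $t_P$ be the smaller of $\operatorname{diam}P$ and the side of $R$. The set $\partial P\cap R$ lies on a convex curve of length at most $Ct_P$. It therefore meets at most $Ct_P/\ell$ squares of side $\ell\le8t_P$. Summing over $\ell$, the boundary squares in $R$ due to $P$ have total area at most $Ct_P^2$. Shrinking $P$ towards a point of $P\cap R$ shows that $|P\cap3R|\ge t_P^2/A$. Since the cells are disjoint,

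$$\sum_{\text{boundary squares }Q\subset R}|Q|\le CA|R| .$$

Now $b^3\le6\sum1_{Q''}$, where the sum is over chains $Q\supset Q'\supset Q''$ of boundary squares. Three applications of the last inequality prove (5).

*Step 3: the test function.* Put $\varphi=\sum_{Q\text{ fine}}\xi_Q\psi_Q$. Then $|\varphi|\le CT$. Write $j=j(x)$, and note that $|\xi_i|\le CZj^{1/12}$ for $i<j$. Consequently

$$\frac1{\sqrt k}\int\varphi\,dW=\sum_{Q\text{ fine}}|Q|\,\xi_Q^2\ge\int_{Q_0}\big(c_0j-Y-CbZ^2j^{1/6}\big)dx.\tag{6}$$

We bound the same integral from above, one cell at a time. If $Q$ is fine, every cell that meets the support of $\psi_Q$ lies in $Q$. In particular only cells contained in $Q_0$ contribute.

If $\lambda(P)\le1/2$, then $\Pi(P)+\lambda(P)\le3|W(P)|$, because $\Pi(P)$ is an integer. Hence $|\int_P\varphi\,dW|\le CT|W(P)|$.

Suppose that $\lambda(P)>1/2$. Let $\rho=\operatorname{diam}P$ and $x\in P$. Since $\rho^2\ge|P|>1/(4k)$, we have $j\le I$ and $2^{-j-3}<\rho\le2^{-j-2}$. Thus $P\subset3Q_{j-1}(x)$ and

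$$\sup_{K\subset P\text{ convex}}|W(K)|\le C\sqrt k\,\rho Zj^{1/12}.$$

On $P$ the function $\varphi$ agrees with $\varphi_x=\sum_{Q_i(x)\text{ fine}}\xi_i\psi_{Q_i}$, which satisfies

$$|\nabla\varphi_x(x)|\le Gj^{7/12}+CbZj^{1/12},\qquad \|D^2\varphi_x\|\le C\sum_{i<j}2^i|\xi_i|\le C\rho^{-1}Zj^{1/12}.$$

Apply Lemma 2 to $\varphi_x-\varphi_x(x)$ and use $\rho^2\le A|P|$. This gives

$$\Big|\int_P\varphi\,dW\Big|\le CT|W(P)|+CA\sqrt k\,|P|\big(ZGj^{2/3}+(1+b)Z^2j^{1/6}\big).$$

Average over $x\in P$, sum over the cells and compare with (6). By Young's inequality,

$$\frac{CT}{\sqrt k}\sum_P|W(P)|\ge\int_{Q_0}\Big(\frac{c_0}2j-Y-C(AZG)^3-C\big(A(1+b)Z^2\big)^{6/5}\Big)dx .$$

Hölder's inequality, (4) and (5) give

$$\int\big((1+b)Z^2\big)^{6/5}\le\Big(\int(1+b)^3\Big)^{2/5}\Big(\int Z^4\Big)^{3/5}\le CA^{6/5}.$$

Hence $CTk^{-1/2}\sum_P|W(P)|\ge c_0L/2-CA^3$. Since $T\le C$, the lemma follows if $C_1$ is large enough. $\square$

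**Theorem 2.** *Assume that $f$ is continuously differentiable near an interior point $x_0$ of $\Omega$, with $f(x_0)>0$ and $\nabla f(x_0)\ne0$. There are a constant $c_f>0$ and an absolute constant $C$ such that, for all $n\ge1$ and $A\ge2$,*

$$E\Delta_n(f,A)\ge c_f\,e^{-CA^3}n^{-1/4}-n^{-1/2}.$$

*For fixed $A$, almost surely $\liminf n^{1/4}\Delta_n(f,A)\ge c_fe^{-CA^3}$.*

**Proof.** Choose a square $U$ about $x_0$ on which $0<m\le f\le2m$ and one partial derivative of $f$ has absolute value at least $g>0$. Put $\ell=n^{-1/4}$ and $k=nm\ell^2=m\sqrt n$, and take $L$ from Lemma 3. We may assume that $k\ge4^L$ and that $3\ell$ is less than the side of $U$. Otherwise the asserted bound is negative for suitable $c_f$ and $C$.

Choose at least $c|U|\ell^{-2}$ squares $Q$ of side $\ell$ such that the squares $3Q\subset U$ do not overlap. After rescaling, Lemma 3 applies to each of them. Fix a square $Q$ for which its conclusion holds, and consider the Poisson histogram of any partition with aspect ratios at most $A$. Put $t=2^{-L-2}\ell$.

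If all cells meeting $Q$ have diameter at most $t$, the $L_1$ error on $3Q$ is at least

$$\frac1n\sum_{P\cap Q\ne\emptyset}|W(P)|\ge\frac{\sqrt k}{n}=\sqrt m\,\ell^3.$$

Otherwise, shrinking a larger cell towards one of its points in $Q$ gives a convex set $P'\subset3Q$ of diameter $t$ and area at least $t^2/A$. The histogram has a constant value $y$ on $P'$. The set $\{|f-y|\le u\}\cap P'$ has area at most $2ut/g$. Taking $u=g|P'|/(4t)$, we obtain

$$\int_{P'}|f-y|\ge\frac{g|P'|^2}{8t}\ge\frac{gt^3}{8A^2}.$$

In both cases the error on $3Q$ is at least $\min(\sqrt m,g)e^{-CA^3}\ell^3$. Sum over $Q$, take expectations and use (1). This proves the first assertion.

Changing one observation changes $\Delta_n(f,A)$ by at most $2/n$. McDiarmid's (1989) inequality therefore gives $\Pr(|\Delta_n-E\Delta_n|\ge u)\le2e^{-nu^2/2}$. The second assertion follows from the Borel–Cantelli lemma with $u=n^{-1/3}$. $\square$

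## 4. Comparison with unrestricted convex cells

We now show that the conclusion of Theorem 2 fails when cells may be thin. In the next two lemmas $\Pi$ is a Poisson process on $\Omega$ with intensity between $k$ and $2k$. We write $s(P)$ for the number of sides of a convex polygon $P$.

We say that $P$ *fits* a parallelogram $F$ if $P\subset F$ and $|F|\le4|P|$. For every $\theta>0$ there is a number $N(\theta)$ with the following property: for each $F$ there are $N(\theta)$ parallelograms such that every convex subset of $F$ of area at least $\theta|F|$ fits one of them. Indeed, every planar convex body lies in the interior of a parallelogram of at most three times its area. The claim then follows from Blaschke's compactness theorem and affine invariance.

A *marked bisection* of $P$ consists of a chord $vu$ that halves its area, one half $H$, and a vertex $w$ of $H$ farthest from the line of the chord. Use affine coordinates with $v=(0,0)$, $u=(1,0)$, $w=(0,1)$. Then $H$ contains the triangle $vuw$, and

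$$H\subset\{0\le y\le1,\ -2y\le x\le1+y\}.\tag{7}$$

To check this, suppose that $H$ contains a point with $x=-\kappa y$, where $y>0$ and $\kappa>2$. By convexity the other half lies in $\{\kappa|y|\le x\le1+|y|\}$. Its area is then less than $1/2\le|H|$, a contradiction. Similarly, a point with $x=1+\kappa y$, $y>0$, $\kappa>1$ would confine the other half to $\{0\le x\le1-\kappa|y|\}$. This proves (7), and in these coordinates $1\le|P|\le5$.

For an integer $r\ge1$, an *$r$-cap* is a set

$$K(a,b)=H\cap\{x/a+y/b\le1\},\qquad 8^{-r}\le a\le8^{-1},\quad 8^{-2r}\le b\le8^{-r-1}.$$

It contains the triangle with legs $a$ and $b$. By (7) it lies in $[-a,a]\times[0,2b]$. Hence every $r$-cap $K$ satisfies, in the original metric,

$$\operatorname{diam}K\le\tfrac12\operatorname{diam}P,\qquad \delta\le\frac{|K|}{|P|}\le\frac1{128},\qquad\text{where }\delta=\frac{8^{-3r}}{10}.\tag{8}$$

The caps have two free scales, so there are about $r^2$ essentially different ones. This is what makes the next lemma uniform over polygons.

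**Lemma 4.** *For every $p>0$ there are $r$, $\tau>0$ and $m_*$, depending only on $p$, such that for every $k$ and every parallelogram $F$ the following holds with probability at least $1-p/2$. If $P\subset\Omega$ fits $F$, $s(P)\le9$ and $k|P|\ge m_*$, then every marked bisection of $P$ has $r$-caps $K,K'$ with*

$$W(K)\ge2\tau\sqrt{k|P|},\qquad W(K')\le-2\tau\sqrt{k|P|}.$$

**Proof.** Put $m=k|F|$. We may assume $m\ge m_*$, and $m_*$ will be large in terms of $r$. First fix $P$ and its marked bisection. For $1\le i\le r<j\le2r$ put

$$a_i=8^{-i},\qquad b_j=8^{-j},\qquad K_{ij}=K(a_i,b_j),\qquad Y_{ij}=\frac{W(K_{ij})}{\sqrt{ma_ib_j}}.$$

Order these $r^2$ caps by decreasing $i+j$. The rectangle $(a_i/4,a_i/2)\times(b_j/4,b_j/2)$ lies in $K_{ij}$ and misses all earlier caps. Its count is Poisson with mean at least $cma_ib_j$, so its point probabilities are at most $C(ma_ib_j)^{-1/2}$. Hence there is an absolute $c_1>0$ such that $|Y_{ij}|\ge c_1$ with probability at least $1/2$, conditionally on the earlier variables. Comparison with a binomial variable gives

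$$\Pr\Big(\sum|Y_{ij}|<c_1r^2/4\Big)\le e^{-r^2/8}.$$

Since $K_{ij}\subset[-a_i,a_i]\times[0,2b_j]$,

$$0\le\operatorname{Cov}(Y_{ij},Y_{i'j'})\le C\,8^{-(|i-i'|+|j-j'|)/2}.$$

Thus $\sum Y_{ij}=\int g\,dW$ with $\int g^2d\lambda\le Cr^2$, and $|g|\le1$ for large $m_*$. By (2),

$$\Pr\Big(\Big|\sum Y_{ij}\Big|>c_1r^2/8\Big)\le2e^{-cr^2}.$$

Outside these two events, both $\sum Y_{ij}^+$ and $\sum Y_{ij}^-$ are at least $c_1r^2/16$. Put $\tau=c_18^{-3r/2}/48$. Then, with probability at least $1-3e^{-cr^2}$, one cap has $W\ge3\tau\sqrt m$ and another has $W\le-3\tau\sqrt m$.

To obtain uniformity, use coordinates in which $F$ is a unit square. The half $H$ has at most ten vertices. Group the marked bisections by the positions of these vertices, rounded to a grid of mesh $\alpha=8^{-8r}$, and by which vertices are $v,u,w$. There are at most $C8^{160r}$ groups. Choose one representative from each.

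The triangle $vuw$ has area at least $|F|/40$. Therefore the coordinate functions $x,y$ of two members of a group differ by at most $C\alpha$ on $F$. Their halves, and their half-planes $\{x/a+y/b\le1\}$ within $F$, differ in area at most $C\alpha|F|$. So do corresponding caps. By Lemma 1, the values of $W$ on all pairs of corresponding caps differ by at most $\tau\sqrt m$, except with probability $C\tau^{-1}(8^{-2r}+8^{4r}m^{-1/2})$.

The total probability of failure is at most

$$C8^{160r}e^{-cr^2}+C8^{-r/2}+C8^{6r}m_*^{-1/2}.$$

Choose first $r$ and then $m_*$ large. $\square$

**Lemma 5.** *There are an absolute constant $0<\gamma\le1/8$ and, for every $k\ge1$, a random variable $D$ with $ED\le Ck^{-\gamma}$, such that almost surely some tree partition of $\Omega$ satisfies*

$$\sum_P|W(P)|\le|W(\Omega)|+13\sqrt k,\qquad \sum_P|P|\operatorname{diam}P\le D.$$

**Proof.** *Step 1: constants and admissible steps.* Put $N_0=N(1/10)$, $B=\log(22N_0^2)$ and $p=e^{-8B}$. Take $r,\tau,m_*$ from Lemma 4, enlarging $m_*$ so that $\tau\sqrt{m_*}\ge44$. Take $\delta$ from (8), and put $N_1=N(\delta/4)$. Finally choose $\Lambda\ge10$ with

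$$\Lambda\delta/2\ge3B+\log(2N_1),$$

and put $\sigma=1+1/\Lambda$. All these constants are absolute. We may assume that $k$ is large, since otherwise the trivial partition suffices.

Divide $\Omega$ into square pixels of side $\eta$. Let $\mathcal G$ be the event that no pixel contains two points of $\Pi$ and no line passes within distance $\eta$ of three points. Choose $\eta$ so small that $\Pr(\mathcal G^c)\le\min(p/2,1/k)$. Define

$$W'(K)=\#\{\text{occupied pixels with center in the interior of }K\}-\lambda(K).$$

On $\mathcal G$ we have $|W'(K)-W(K)|\le2s(K)$ for every convex polygon $K\subset\Omega$, whichever boundary points are included in it.

Call a marked bisection of $P$ *good* if $s(P)\le9$ and it has $r$-caps $K,K'$ with $W'(K)\ge\tau\sqrt{k|P|}$ and $W'(K')\le-\tau\sqrt{k|P|}$. An *admissible step* cuts $P$ along any marked bisection and, if that bisection is good, also cuts off any one of its $r$-caps. It produces two main pieces $P_1,P_2$ and possibly a cap $P_3$. Define $V_0(P)=1$ and

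$$V_{j+1}(P)=\sup_{\text{admissible steps}}\ \sum_i\frac{|P_i|\operatorname{diam}P_i}{|P|\operatorname{diam}P}\,V_j(P_i).$$

Thus $V_j(P)$ is the largest possible mean relative diameter after $j$ rounds of admissible steps. It depends only on the occupation indicators of the pixels centered in the interior of $P$. The indicators of different pixels are independent.

*Step 2: admissible steps shrink the cells.* Let $\mathcal C_j(F)$ be the class of convex polygons $P\subset\Omega$ that fit $F$ and satisfy $k|P|\ge m_*\delta^{-j}$. Put

$$U_j(P)=\Lambda\sigma^jV_j(P)-\Lambda-Bs(P).$$

We claim that, for all $j$ and $F$,

$$E\sup_{P\in\mathcal C_j(F)}e^{U_j(P)}\le1,\tag{9}$$

where an empty supremum is zero. This is clear for $j=0$. Assume it for $j$, and consider an admissible step on $P\in\mathcal C_{j+1}(F)$.

By (8), each main piece belongs to one of $N_0$ classes $\mathcal C_j(F')$ determined by $F$. Let $M_1$ be the supremum of $\exp(U_j(P')^++U_j(P'')^+)$ over pairs $P',P''$ from these classes with disjoint interiors. By (3) and the induction hypothesis,

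$$EM_1\le4N_0^2.$$

The cap, if there is one, belongs to one of $N_1$ such classes. Let $M_2$ be the larger of $1$ and the supremum of $\exp(U_j(P')^+)/(2N_1)$ over these classes. Then $EM_2\le2$.

Write $w_i=|P_i|/|P|$, with $w_3=0$ if no cap is cut. The two halves have at most $s(P)+4$ sides together. Each piece of $H$ has at most one more side than $H$. Hence $\sum w_is(P_i)\le s(P)/2+3$. Using (8) and $\sigma\le1.1$, we find that $U_{j+1}(P)$ is at most the supremum over admissible steps of

$$1.1\sum_iw_iU_j(P_i)^++1-\tfrac12\Lambda w_3+B\big(3.3-0.45\,s(P)\big).\tag{10}$$

The last term of (10) is at most $2B$, and it is at most $-B$ if $s(P)\ge10$. If a cap is cut, then $\frac12\Lambda w_3\ge3B+\log(2N_1)$. The remaining case is that $s(P)\le9$ and the bisection is not good. By Lemma 4 and the choice of $\eta$, this can happen only on an event $\mathcal B_F$ of probability at most $p$. (The caps have at most 11 sides, so $|W'-W|\le22$ for them on $\mathcal G$.) In all cases, therefore,

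$$e^{U_{j+1}(P)}\le e^{1-B}\,M_1^{0.55}\,M_2^{0.05}\,\exp(3B\,1_{\mathcal B_F}).$$

The right side does not depend on $P$. By Hölder's inequality its mean is at most

$$e^{1-B}(4N_0^2)^{0.55}\,2^{0.05}\,(1+pe^{7.5B})^{0.4}\le8eN_0^2e^{-B}\le1.$$

This proves (9).

*Step 3: balanced cuts.* Put $\nu=W-W(\Omega)\lambda/\lambda(\Omega)$, so that $\nu(\Omega)=0$. We work on the event $\mathcal G\cap\{|W(\Omega)|\le k^{9/16}\}$. Its complement has probability at most $3k^{-1/8}$, and there we use the trivial partition and $D=\sqrt2$.

No line contains three points of $\Pi$. So when a half-plane moves continuously, the value of $\nu$ on its intersection with a fixed cell comes within $2$ of every intermediate value. Rotating an area-halving chord through half a turn therefore gives a bisection of any cell $P$ in which both halves have $\nu$ within $2$ of $\nu(P)/2$.

First perform $J_0=\lfloor\frac14\log_2k\rfloor$ rounds of such bisections. Then perform

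$$J=\Big\lfloor\frac{\log k}{8\log(1/\delta)}\Big\rfloor$$

rounds of admissible steps, again using such bisections, marked in any way. In these later rounds $k^{-3/8}\le|P|\le2k^{-1/4}$. Hence, for large $k$, every cap $K$ of a good bisection satisfies

$$|\nu(K)-W'(K)|\le22+2k^{9/16}|P|<\tau\sqrt{k|P|}.$$

Thus $\nu$ takes both signs on the caps. Their parameters $(a,b)$ form a rectangle, so some cap has $|\nu(K)|\le2$. This is the cap we cut off.

By induction every cell satisfies $|\nu(P)|\le8$. There are at most $2^{J_0}3^J\le\sqrt k$ final cells, and so

$$\sum_P|W(P)|\le|W(\Omega)|+8\sqrt k.$$

A cell present after the first $J_0$ rounds has at most $4+J_0$ sides and belongs to one of $N_0^{J_0}$ fixed classes $\mathcal C_J(F)$. Let $U^*$ be the supremum of $U_J^+$ over these classes. By (9), $EU^*\le\log(1+N_0^{J_0})\le C\log k$. The final partition satisfies

$$\sum_P|P|\operatorname{diam}P\le\sqrt2\,\sigma^{-J}\,\frac{U^*+\Lambda+B(4+J_0)}{\Lambda}.$$

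Let $D$ be twice the right side. Then $ED\le C\sigma^{-J}\log k+Ck^{-1/8}\le Ck^{-\gamma}$ for an absolute $\gamma\in(0,1/8]$.

Finally, move all cuts slightly to lines with rational coefficients. At most two points per cut change cells, and the masses $\lambda(P)$, areas and diameters change arbitrarily little. Both asserted bounds follow. $\square$

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that every density $f$ on $\Omega$ with Lipschitz constant at most $M$ satisfies*

$$E\Delta_n^*(f)\le C_M\,n^{-1/4-\varepsilon}.$$

**Proof.** Put $\varepsilon=\gamma/8\le1/64$. In this proof constants may depend on $M$, and we may assume that $n$ is large. By (1) it suffices to treat the Poisson histogram, whose error is at most

$$\frac1n\sum_P|W(P)|+M\sum_P|P|\operatorname{diam}P.\tag{11}$$

Cut $\Omega$ into squares of side $h=1/\lceil n^{1/4-\varepsilon}\rceil$, and put $t=n^{-4\varepsilon}$. The oscillation of $f$ on each square is at most $2Mh\le t$.

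On a square where $\min f\ge t$, rescale and apply Lemma 5 with $k=nh^2\min f$. Here $cn^{1/4}\le k\le Cnh^2$. The expected contribution of all these squares to (11) is at most

$$\frac{C}{h\sqrt n}+Chn^{-\gamma/4}\le Cn^{-1/4-\varepsilon}.$$

On the other squares $f\le2t$. Cut them into equal squares of side $h'$, with $h'$ of order $n^{-1/4-\varepsilon}$. Their expected contribution is at most

$$\frac{\sqrt{2t}}{h'\sqrt n}+Ch'\le Cn^{-1/4-\varepsilon}.\qquad\square$$

The partition in Theorem 3 uses $f$. For smoother densities a pilot estimate can take its place. For $1<s\le2$, let $\mathcal H(s,M)$ be the class of densities on $\Omega$ with $|\nabla f|\le M$ and $|\nabla f(x)-\nabla f(y)|\le M|x-y|^{s-1}$.

**Theorem 4.** *For $1<s\le2$ there is a tree partition $\mathcal P_n$, depending only on the sample and on $s$, such that*

$$\sup_{f\in\mathcal H(s,M)}E\|\hat f_{n,\mathcal P_n}-f\|_1\le C_M\big(n^{-1/4-\varepsilon}+n^{-s/(2s+2)}\big).$$

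*For $s\le1+8\varepsilon$ the bound is of order $n^{-s/(2s+2)}$.*

**Proof.** Let $g_n$ be the orthogonal series estimator for the space of piecewise affine functions on a square grid with mesh $h$ of order $n^{-1/(2s+2)}$. Its bias is $O(h^s)$ and its mean stochastic error is $O((nh^2)^{-1/2})$. Hence $E\|g_n-f\|_1\le C_Mn^{-s/(2s+2)}$.

Enumerate the tree partitions, and let $\mathcal P_n$ be the first for which $\|\hat f_{n,\mathcal P}-g_n\|_1$ is within $1/n$ of its infimum. The triangle inequality gives

$$\|\hat f_{n,\mathcal P_n}-f\|_1\le\Delta_n^*(f)+2\|g_n-f\|_1+1/n.$$

Now apply Theorem 3. The last assertion holds because $s/(2s+2)-1/4\le(s-1)/8$. $\square$

The rate $n^{-s/(2s+2)}$ is the classical minimax rate over all estimators for this class (see Birgé, 1986). In Theorem 4 the pilot estimate is used only to place the cuts. The heights are the ordinary relative frequencies divided by area.

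## 5. Final remarks

(1) Suppose that the three bivariate Haar functions of a dyadic square are kept or dropped together, and are kept only if those of the parent square are kept. The resulting locally adaptive Haar estimator is a histogram on squares, so Theorem 2 applies with $A=2$ to every such selection rule. The lower bound also holds for the $L_p$ error, $p\ge1$, which dominates the $L_1$ error on $\Omega$.

(2) Under the assumptions of Theorem 2, aspect ratios $A_n=o((\log n)^{1/3})$ still give mean error at least $n^{-1/4-o(1)}$. We do not know the least growth of $A_n$ that permits a gain of a power of $n$.

(3) The $\varepsilon$ produced by our proof is very small, and we make no claim of computational efficiency. We have not determined the best exponent for convex cells in the plane. Axis-parallel rectangles of unbounded aspect ratio are covered by neither Theorem 2 nor Theorem 3.
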